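# Angle Sharing Reduces Angle-Dependent Noise to Pauli Noise up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Clifford circuits are the main tool for training and validating quantum error mitigation beyond the reach of classical simulation. Their use assumes that the noise does not depend on the rotation angles. We show that this assumption can be enforced by compilation, even when the dependence is strong and coherent.

Each rotation is split into $k$ pulses with random angles. Suppose that rotations are applied one at a time, and that each pulse is an arbitrary channel on the qubits and a persistent finite-dimensional environment, depending in any way on its own angle. Let $\rho\le1$ bound the diamond norms of its Fourier coefficients of order at least two. For every fixed $\rho<1$, $k=O(\log(m/\delta))$ pulses and a small random jitter suffice for any circuit of Clifford gates and $m$ Pauli rotations. At every choice of angles, the output is then $\delta$-close to that produced by a single, possibly correlated, distribution of Pauli faults. The threshold $\rho=1$ is sharp, and the number of pulses is optimal up to a constant factor among angle-splitting schemes. We also treat finite angle sets, including Clifford+$T$, and simultaneous pulses under local noise of strength below $1/15$. In these models, the benchmarking identity of neighbor-informed learning holds up to $O(\delta)$ for bounded coefficients, and Clifford test circuits give rigorous error bars for each individual target circuit.

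## 1 Introduction

Quantum processors now run circuits whose outputs cannot be checked classically. Quantum error mitigation (QEM) aims to correct such outputs without the cost of error correction [1]. Both the correction and the estimate of the remaining error must then be inferred from other circuits, whose outputs are known. These are usually Clifford circuits.

Learning-based QEM fits a correction on Clifford versions of the target circuit [2, 3]. In neighbor-informed learning (NIL), Chen et al. [4] draw each training angle from $\{0,\pi/2,\pi,3\pi/2\}$. They prove that every linear estimator has the same mean squared error (MSE) on these circuits as on uniformly random angles. Their proof assumes that the noise stays fixed when the angles change. Versions of this assumption also underlie randomized compiling [5], accreditation [6] and Clifford proxy benchmarks [7]. The known robustness bounds add up the violations gate by gate [5, 8, 9], so they say nothing once $m$ gates each deviate by about $1/m$. The problem is real: Section 4 gives a noise that survives Pauli twirling, has zero training error, and has constant test error.

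A natural remedy is to split each angle into random shares. This idea comes from masking against classical side channels [10], where optimal noise amplification is understood [11]. It has also been used in blind quantum computation [12]. The closest work is that of Kapourniotis, Leichtle, Music and Ollivier [13]. They split angles to protect operations that leak their parameter with some probability and are otherwise perfect. Their argument needs one share that does not leak, and they leave coherently leaky operations as an open question. Under a coherent error, such as an over-rotation, no share is perfect.

Fourier analysis of randomized benchmarking [14] does handle coherent gate dependence. It yields approximations that are linear in the ideal gate but need not be completely positive. Such approximations provide neither a simulator nor a probability distribution of faults, which is what certification needs.

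This leads to the following question: *How strongly may noise depend on the rotation angles before it can no longer be compiled into angle-independent Pauli noise?* For rotations applied one at a time, we find the exact threshold. Angle sharing succeeds unless a noiseless rotation by $l\varphi$, for some $|l|\ge2$, can be extracted from a pulse of angle $\varphi$. No gate, preparation or measurement has to be close to ideal.

The main step shows that a shared rotation is close to a physical process that calls the ideal rotation exactly once. For rotation gates, and without fault tolerance, this answers the question of Ref. [13]. A twirl then reduces all remaining noise to random sign flips of the angles and bit flips of the input. Finally, we apply the result to NIL and to the gap between average-case and worst-case performance raised in Ref. [4].

## 2 Angle Sharing

**General framework.** The target circuits are

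$$C(\theta)=F_mR_{P_m}(\theta_m)\cdots F_1R_{P_1}(\theta_1)F_0,\qquad R_P(\theta)=e^{-i\theta P/2}.\tag{1}$$

Here the $F_j$ are fixed Clifford unitaries on $n$ qubits and the $P_j$ are non-identity Pauli operators of any weight. The input is $|0^n\rangle$, and the output is measured in the computational basis. The angles lie in a group $\mathbb A$. This is either the circle or the set $\mathbb A_K$ of multiples of $2\pi/K$, where $4\mid K$. The case $K=8$ gives Clifford+$T$ circuits.

Each run uses fresh randomness in three steps.

1. *Frame.* Draw uniform $z\in\{0,1\}^n$ and $b\in\{0,1\}^m$. Put $Q_0=F_0Z^zF_0^\dagger$ and $Q_j=F_jP_j^{b_j}Q_{j-1}F_j^\dagger$. Set $\alpha_j=(-1)^{a_j}\theta_j+\pi b_j$, where $a_j=1$ if $Q_{j-1}$ anticommutes with $P_j$ and $a_j=0$ otherwise.
2. *Jitter.* On the circle, draw independent small angles $\xi_j$ whose density is a trigonometric polynomial of degree $L$ (Appendix A). We call $L$ the bandwidth and write $w_l=\mathbb E\,e^{il\xi_j}$. On $\mathbb A_K$, or when jitter is omitted, $\xi_j=0$.
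3. *Shares.* Replace rotation $j$ by $k$ rotations about $P_j$, whose angles are uniform in $\mathbb A$ subject to summing to $\alpha_j+\xi_j$.

Write $Q_m\propto X^hZ^{h'}$. We add $h$ to the measured string and denote the distribution of the result by $\widetilde\mu_\theta$. The frame exists only in software, and no qubits or Clifford gates are added. On a noiseless device, the only effect is that the jitter causes a $P_j$ error with probability at most $3/L^2$.

**Sequential noise.** A *pulse* is a measurable family $\mathcal G(\varphi)$, $\varphi\in\mathbb A$, of channels on a finite-dimensional space containing the qubits and their environment. Its Fourier coefficients and its *overtone strength* are

$$\widehat{\mathcal G}(l)=\mathbb E_\varphi\,e^{-il\varphi}\mathcal G(\varphi),\qquad \rho(\mathcal G)=\sup_{l\notin\{0,\pm1\}}\|\widehat{\mathcal G}(l)\|_\diamond .$$

On $\mathbb A_K$ the index $l$ is taken modulo $K$. Always $\rho(\mathcal G)\le1$.

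A *sequential device* prepares a fixed state, applies the $k$ pulses of the first rotation, then those of the second, and so on, and ends with a fixed measurement. The pulses may all differ, and arbitrary fixed channels may act between them. These channels can be absorbed into the pulses without increasing $\rho$. The environment is never reset, and no bound depends on its dimension. The essential restriction is that the angles and random choices reach the device only through the pulses, with each pulse depending on one share.

A family $\mathcal S$ is *one-query* if

$$\mathcal S(\varphi)=\mathcal D\circ(\mathrm{id}\otimes\mathcal R_Z(\varphi))\circ\mathcal C$$

for fixed channels $\mathcal C,\mathcal D$, where $\mathcal R_Z$ is the ideal one-qubit rotation channel. This includes any Pauli rotation surrounded by angle-independent noise, and it implies $\rho(\mathcal S)=0$. Hence $\rho(\mathcal G)\le\epsilon$ if $\mathcal G$ is uniformly within $\epsilon$ of a one-query family in diamond norm. Likewise, $\rho(\mathcal G)\le1-\epsilon$ if $\mathcal G$ is one-query with probability $\epsilon$ and arbitrary otherwise.

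**Local noise.** Crosstalk between simultaneous pulses can depend on several angles jointly. For this case we use the fault-path condition of the non-Markovian threshold theorems [15]. Let $\Psi(\varphi)$ be the purified final state as a function of all $mk$ shares. The outcome is read by a fixed projective measurement.

The noise is *$\eta$-local* if $\Psi=\sum_A\Psi_A$, a sum of bounded measurable functions indexed by sets $A$ of faulty pulses, with two properties:

- $\Psi_A$ is an affine function of $e^{i\varphi_i}$ for each pulse $i\notin A$.
- $\big\|\sum_{A\supseteq S}\Psi_A(\varphi)\big\|\le\eta^{|S|}$ for all sets $S$ of pulses and all $\varphi$.

The first property holds when the angle of a fault-free pulse enters only through its ideal gate, written as $e^{i\varphi/2}R_P(\varphi)$.

## 3 Mathematical Characterizations of Angle Sharing

**Provable reduction.** We begin with a single rotation. Let

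$$\mathcal M(\alpha)=\mathbb E\;\mathcal G_k(\varphi_k)\circ\cdots\circ\mathcal G_1(\varphi_1),$$

where the average is over the jitter and over shares summing to $\alpha+\xi$.

**Theorem 1 (one-query simulation).** *Let $k\ge2$ and $\rho(\mathcal G_i)\le\rho\le1$ for all $i$. There is a one-query family $\mathcal S$ with $\frac12\|\mathcal M(\alpha)-\mathcal S(\alpha)\|_\diamond\le\beta$ for all $\alpha\in\mathbb A$, where $\beta$ is as follows.*

*(a) On the circle, with or without jitter,*
$$\beta=2\sum_{l\ge2}|w_l|\prod_{i=1}^k\|\widehat{\mathcal G}_i(l)\|_\diamond .$$
*With jitter of bandwidth $L$, this is at most $2L\rho^k$.*

*(b) On $\mathbb A_K$, without jitter, $\beta=9K\exp\!\big(-(1-\rho)^2\lfloor 2k/K^2\rfloor/4\big)$.*

The proof is in Appendix B. Convolution suppresses the higher harmonics, but deleting them can destroy complete positivity. The work lies in restoring positivity with no loss depending on the size of the environment.

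To describe whole circuits, call a pair $(e,s)\in\{0,1\}^n\times\{0,1\}^m$ a *fault*, and put

$$\mu^{e,s}_\theta(x)=\big|\langle x|\,C\big((-1)^{s_1}\theta_1,\dots,(-1)^{s_m}\theta_m\big)\,|e\rangle\big|^2 .$$

These are Pauli faults, since an anticommuting Pauli placed before and after a rotation reverses its angle.

**Theorem 2 (reduction to Pauli noise).** *Run a circuit (1) with angle sharing in either of the following settings.*

- *The device is sequential and Theorem 1 gives error at most $\beta$ for each rotation. Put $\delta=m\beta$.*
- *The noise is $\eta$-local with $\eta<1/15$, $k$ is odd, and there is no jitter. Put $\delta=\exp\!\big(2m(15\eta)^{(k+1)/2}\big)-1$.*

*Then there is a probability distribution $p$ on faults, independent of $\theta$, such that*

$$d_{\rm TV}\Big(\widetilde\mu_\theta,\ \sum_{e,s}p(e,s)\,\mu_\theta^{e,s}\Big)\le\delta\qquad\text{for every }\theta\in\mathbb A^m.\tag{2}$$

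The proof is in Appendix C.

**Optimality.** The next theorem identifies the pulses at $\rho=1$ and shows that the threshold cannot be moved. It is proved in Appendix D.

**Theorem 3 (sharpness).**

*(a) A pulse has $\rho(\mathcal G)=1$ if and only if there are fixed channels $\mathcal C,\mathcal D$ and an index $l\notin\{0,\pm1\}$ with $\mathcal D\circ(\mathcal G(\varphi)\otimes\mathrm{id})\circ\mathcal C=\mathcal R_Z(l\varphi)$ for almost every $\varphi$.*

*(b) For all $\rho\in(0,1]$, $m$ and $k$, there is a sequential device for $C(\theta)=\bigotimes_{j=1}^mR_Z(\theta_j)$, with overtone strengths at most $\rho$, that has the following property. Choose the $k$ shares of each rotation by any random rule whose sum is $\pm\theta_j+\xi_j$ modulo $\pi$, with $\mathbb E\sin^2\xi_j\le1/8$. Then (2) can hold only if $\delta\ge\min\{1,m\rho^k\}/16$.*

**Scalability and efficiency.** On the circle, take $L=\lceil\sqrt{3m/\delta}\,\rceil$, so that the jitter changes a noiseless output by at most $\delta$. Then (2) holds for a sequential device as soon as $k\ge2$ and

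$$k\ \ge\ \frac{\ln(2mL/\delta)}{\ln(1/\rho)}=\frac{\frac32\ln(m/\delta)+O(1)}{\ln(1/\rho)}.$$

For $\delta<1/16$, Theorem 3 requires $k\ge\ln(m/16\delta)/\ln(1/\rho)$. The leading terms differ by a factor $3/2$. If $\rho\le m^{-c}$ for a constant $c>0$, then a constant number of pulses achieves any fixed inverse-polynomial $\delta$.

## 4 A Solvable Example and Comparison

Apply $m$ rotations about $Z$ to $|+\rangle$ and measure $X$, so that the ideal value is $\cos\sum_j\theta_j$. Suppose the device rotates by $\varphi+\epsilon\sin4\varphi$ when asked for $\varphi$, where $0<\epsilon\le1$.

Every Clifford circuit is executed perfectly, so the raw output has training MSE zero. The distortion commutes with $\varphi\mapsto-\varphi$ and $\varphi\mapsto\varphi+\pi$, so Pauli twirling leaves it unchanged. For uniform angles, put $\Delta=\epsilon\sum_j\sin4\theta_j$. Shifting $\theta_1$ by $\pi/2$ preserves $\Delta$, so the test MSE is

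$$\tfrac12\,\mathbb E|e^{i\Delta}-1|^2=1-J_0(\epsilon)^m,$$

where $J_t$ is the Bessel function. At $\epsilon=m^{-1/2}$ this tends to $1-e^{-1/4}$. A gate-by-gate robustness bound gives only $O(m\epsilon)=O(\sqrt m)$.

Now use angle sharing without jitter. From $e^{i(\varphi+\epsilon\sin4\varphi)}=\sum_tJ_t(\epsilon)e^{i(1+4t)\varphi}$ and $|J_t(\epsilon)|\le(\epsilon/2)^{|t|}$, Theorems 1 and 2 give

$$\delta=4m\sum_{t\ge1}|J_t(\epsilon)|^k\le8m(\epsilon/2)^k.$$

At $\epsilon=m^{-1/2}$, three pulses per rotation give $\delta\le m^{-1/2}$.

## 5 Scalability to Large Quantum Circuits

Fix a function $f:\{0,1\}^n\to[0,1]$ of the outcome, and let $y(\theta)$ be its ideal mean. The results of this section are proved in Appendix E.

**Benchmarking NIL.** Consider $N$ neighbor circuits of the form (1) with the same angles. They may differ in their Clifford gates or in their noise. Let $\mathbf x(\theta)$ be the vector of their noisy means of $f$ under angle sharing.

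**Corollary 4.** *Suppose each neighbor satisfies (2). For every $\mathbf c$ with $\|\mathbf c\|_1\le\gamma$, the means of $(\mathbf c\cdot\mathbf x-y)^2$ over uniform Clifford angles and over uniform $\theta\in\mathbb A^m$ differ by at most $4\gamma(1+\gamma)\delta$.*

**Worst-case error bars.** Positivity of $p$ also gives guarantees for individual circuits. Pad each qubit with $R_X$ then $R_Z$ at the start, and with $R_Z$ then $R_X$ at the end. The padded circuit has $m+4n$ rotations. A *target run* uses the angles $\theta$ and sets the pads to zero.

A *test run* draws uniform Clifford angles, as in Ref. [4], and a uniform Pauli string $A\in\{I,X,Y,Z\}^n$. The pads prepare an eigenstate of $A$ and measure $CAC^\dagger$. The test fails if the eigenvalue is wrong. This check is that of direct fidelity estimation [7, 16], and hiding tests among target runs follows Refs. [6, 17].

Perform $T$ runs, choosing the type of each by a fair coin, and put

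$$\hat y=\frac2T\sum_{\text{target runs}}f(x),\qquad \hat q=\frac2T\,\#\{\text{failed tests}\}.$$

The entire experiment is one circuit of the form (1), with $T(m+4n)$ rotations. Applying Theorem 2 to it allows drift and environmental memory between runs.

**Theorem 5.** *Suppose the entire experiment satisfies (2). For every $\theta\in\mathbb A^m$ and $t>0$, with probability at least $1-3e^{-Tt^2/2}-\delta$,*

$$|\hat y-y(\theta)|\le8\hat q+9t .$$

A noiseless device fails tests only through the jitter. In the sequential model, an adversary may control everything except the pulses. With $K=8$, Theorem 5 therefore gives soundness for delegated Clifford+$T$ computation when the verifier's only quantum operation is a leaky rotation with $\rho<1$. Ref. [18] obtains composable verification from perfect rotations and bit flips. We do not claim composable security of the full protocol.

**Corollary 6.** *Suppose one run of the padded circuit satisfies (2), and a test fails with probability $q$, where $q+\delta<1/16$. Then there is one linear combination of Pauli-insertion neighbors whose coefficients have $\ell_1$ norm at most $\gamma=1/(1-16(q+\delta))$ and whose bias is at most $\gamma\delta$ for every $\theta$ and every $f$.*

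For gate-independent single-qubit noise, the existence of such a combination was shown in Ref. [2].

## 6 Discussions

Angle independence of noise is usually a hypothesis about hardware. For sequential pulses it can be replaced by the much weaker hypothesis that a bound $\rho<1$ is known. Theorem 3 shows that the hypothesis cannot be dropped. Guarantees on output distributions proved for arbitrary correlated Pauli noise then carry over, up to the error $\delta$.

Angle sharing does not reduce noise, and it multiplies the number of pulses by $k$. We have not shown that $p$ is sparse or local. In particular, Corollary 6 is an existence statement and not an efficient learning algorithm. The rate in Theorem 1(b) and the constant $1/15$ are not optimized. The exact threshold for simultaneous pulses remains open, as does a fault-tolerant version of Theorem 1.

# Supplemental Material

## A Implementation Details

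Treat the angles as real numbers. We have $R_{P_j}(\alpha_j)Q_{j-1}=(-iP_j)^{b_j}Q_{j-1}R_{P_j}(\theta_j)$. By induction,

$$C(\alpha)Z^z\propto X^hZ^{h'}C(\theta),\tag{3}$$

with a phase that depends only on $(z,b)$. Adding $h$ therefore restores the ideal output distribution.

The jitter has the Fejér–Korovkin density, proportional to $|\sum_{t=0}^Lc_te^{it\xi}|^2$ with $c_t=\sin\frac{\pi(t+1)}{L+2}$. This density is even, and $w_l=0$ for $|l|>L$. Since $c_{t-1}+c_{t+1}=2c_t\cos\frac\pi{L+2}$, we have $w_1=\cos\frac{\pi}{L+2}$. Averaging a noiseless rotation over $\xi$ adds a Pauli error of probability $(1-w_1)/2\le3/L^2$.

## B One-Query Simulation

### B.1 Channels of Degree One

We use two classical results.

- *Matrix Fejér–Riesz theorem* [19]. A matrix trigonometric polynomial of degree at most one that is positive semidefinite on the circle equals $(A+e^{i\alpha}B)(A+e^{i\alpha}B)^\dagger$ for some matrices $A,B$.
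- *Factorization of completely bounded maps* [20]. A linear map $\Phi$ on matrices with $\|\Phi\|_\diamond\le1$ has the form $\Phi(X)=\mathrm{Tr}_E(AXB^\dagger)$ with $\|A\|,\|B\|\le1$.

**Lemma 7.** *If $\mathcal S(\alpha)$ is a channel for every real $\alpha$ and is a trigonometric polynomial of degree at most one, then it has a Stinespring isometry $V_0+e^{i\alpha}V_1$ and is one-query.*

*Proof.* Apply the Fejér–Riesz theorem to the Choi matrix. The columns of $A+e^{i\alpha}B$ are vectorized Kraus operators, which gives the isometry. The identity $(V_0+e^{i\alpha}V_1)^\dagger(V_0+e^{i\alpha}V_1)=I$ forces $V_0^\dagger V_1=0$ and $V_0^\dagger V_0+V_1^\dagger V_1=I$.

Apply the isometry $V_0\otimes|0\rangle+V_1\otimes|1\rangle$ and rotate the new qubit by $R_Z(\alpha)$. Then flip that qubit, controlled on the range of $V_1$. The ranges of $V_0$ and $V_1$ are orthogonal, so up to a phase the result is $(V_0+e^{i\alpha}V_1)\otimes|0\rangle$. ∎

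Write $\Phi^\sharp(X)=\Phi(X^\dagger)^\dagger$.

**Lemma 8.** *If $\|\Phi\|_\diamond\le1$, there is a channel $\mathcal N$ such that $2\mathcal N-e^{it}\Phi-e^{-it}\Phi^\sharp$ is completely positive (CP) for every real $t$.*

*Proof.* Factor $\Phi$ as above. The map $X\mapsto\mathrm{Tr}_E[(A-e^{-it}B)X(A-e^{-it}B)^\dagger]$ is CP. It equals $2\mathcal N_0-e^{it}\Phi-e^{-it}\Phi^\sharp$, where $\mathcal N_0(X)=\frac12\mathrm{Tr}_E(AXA^\dagger+BXB^\dagger)$. The map $\mathcal N_0$ is CP and does not increase the trace, so adding a CP map completes it to a channel. ∎

### B.2 Continuous Angles

*Proof of Theorem 1(a).* A convolution of at least two bounded matrix functions is continuous and has an absolutely convergent Fourier series. Hence, for every $\alpha$,

$$\mathcal M(\alpha)=\sum_le^{il\alpha}\mathcal M_l,\qquad\mathcal M_l=w_l\,\widehat{\mathcal G}_k(l)\circ\cdots\circ\widehat{\mathcal G}_1(l).$$

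Since each $\mathcal M(\alpha)$ is a channel, $\mathcal M_{-l}=\mathcal M_l^\sharp$, and $\mathrm{Tr}\circ\mathcal M_l=0$ for $l\ne0$. Put $\lambda_l=\|\mathcal M_l\|_\diamond$ and $\lambda=\sum_{l\ge2}\lambda_l$. Submultiplicativity gives $2\lambda\le\beta$.

Lemma 8 provides channels $\mathcal N_l$ such that

$$\mathcal T(\alpha)=\sum_{l\ge2}\big(2\lambda_l\mathcal N_l-e^{il\alpha}\mathcal M_l-e^{-il\alpha}\mathcal M_{-l}\big)$$

is CP for all $\alpha$. It multiplies traces by $2\lambda$. Therefore

$$\mathcal S(\alpha)=\frac{\mathcal M(\alpha)+\mathcal T(\alpha)}{1+2\lambda}$$

is a mixture of $\mathcal M(\alpha)$ with another channel, the latter having weight at most $2\lambda$. So $\frac12\|\mathcal S(\alpha)-\mathcal M(\alpha)\|_\diamond\le\beta$. All harmonics with $|l|\ge2$ cancel in $\mathcal S$, and Lemma 7 applies. ∎

### B.3 Finite Angle Sets

The preceding argument fails on $\mathbb A_K$, because positivity at $K$ points does not imply positivity on the circle. We instead construct a measurement on the purifying system.

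*Proof of Theorem 1(b).* Assume $\rho<1$, since otherwise the bound is trivial.

*Step 1: purification.* Let $\mathcal H$ be the space on which the pulses act, and let $W_i(\varphi)$ be a Stinespring isometry for $\mathcal G_i(\varphi)$. Define the isometry

$$W_i=K^{-1/2}\sum_\varphi|\varphi\rangle\otimes W_i(\varphi):\mathcal H\to\mathcal K_i\otimes\mathcal H,$$

where $\mathcal K_i$ consists of the angle register and the discarded system. Let $U_i$ multiply $|\varphi\rangle$ by $e^{i\varphi}$. Then $\widehat{\mathcal G}_i(l)(X)=\mathrm{Tr}_{\mathcal K_i}(U_i^{-l}W_iXW_i^\dagger)$.

For $t\in\mathbb Z_K$, let $\Sigma_i^t$ be the set of reduced states on $\mathcal K_i$ obtained by applying $U_i^tW_i$ to an arbitrary input state. This set is compact and convex.

*Step 2: distinguishing nonadjacent indices.* Suppose $t'-t\notin\{0,\pm1\}$, and let $\psi,\psi'$ purify two inputs. By Uhlmann's theorem, the root fidelity between the resulting states in $\Sigma_i^t$ and $\Sigma_i^{t'}$ is

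$$\big\|(\widehat{\mathcal G}_i(t'-t)\otimes\mathrm{id})(|\psi\rangle\langle\psi'|)\big\|_1\le\rho .$$

This is the standard relation between the diamond norm and output fidelity [21]. By the Fuchs–van de Graaf inequality, the two states are at trace distance at least $1-\rho$.

The minimax theorem now gives a single binary measurement on $\mathcal K_i$ and a number $\tau_i$. The acceptance probability is at least $\tau_i+(1-\rho)/2$ on all of $\Sigma_i^t$, and at most $\tau_i-(1-\rho)/2$ on all of $\Sigma_i^{t'}$.

*Step 3: a tournament.* Put $W=W_k\cdots W_1$, $U=\bigotimes_iU_i$ and $\mathcal K=\bigotimes_i\mathcal K_i$. Given $U^tW\psi$, we try to learn $t$ by measuring $\mathcal K$.

There are fewer than $K^2/2$ nonadjacent pairs $\{t,t'\}$. Reserve $r=\lfloor2k/K^2\rfloor$ registers for each pair and measure them as in Step 2. Eliminate $t$ if the number of acceptances is below the sum of their $\tau_i$, and eliminate $t'$ otherwise.

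Register $\mathcal K_i$ can be measured immediately after $U_i^tW_i$. Conditioned on all earlier outcomes, its state then lies in $\Sigma_i^t$. By the Azuma–Hoeffding inequality and a union bound, for every $\psi$ the true index is eliminated with probability at most

$$\varepsilon=Ke^{-r(1-\rho)^2/2}.$$

The survivors are pairwise adjacent in a cycle of length $K\ge4$, so they lie in some set $\{u-1,u\}$. Output such a $u$. This defines a POVM $\{N_u\}$ on $\mathcal K$ that returns $u\in\{t,t+1\}$ except with probability $\varepsilon$.

*Step 4: a new dilation.* Define

$$E=\frac1K\sum_uU^{-u}N_uU^u,\qquad V_t=\sqrt E\,U^{-t}W.$$

Then $\sum_tU^tEU^{-t}=I$, and $V_t^\dagger V_t=\frac1K\sum_v(U^vW)^\dagger N_{v+t}(U^vW)$. Consequently

$$\sum_tV_t^\dagger V_t=I,\qquad\sum_{t\notin\{0,1\}}V_t^\dagger V_t\le\varepsilon I.$$

For $\alpha\in\mathbb A_K$, let $\Pi_\alpha$ project onto $\sum_i\varphi_i=\alpha$, which is an eigenspace of $U$. Then $\Pi_\alpha E\Pi_\alpha=\Pi_\alpha/K$, and $V(\alpha):=\sum_te^{it\alpha}V_t=K\sqrt E\,\Pi_\alpha W$. It follows that

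$$\mathrm{Tr}_{\mathcal K}\big(V(\alpha)XV(\alpha)^\dagger\big)=K\,\mathrm{Tr}_{\mathcal K}(\Pi_\alpha WXW^\dagger)=\mathcal M(\alpha)(X).$$

Put $V'(\alpha)=V_0+e^{i\alpha}V_1$ and $d=\sqrt{K\varepsilon}=\beta/9$. Cauchy–Schwarz gives $\|V(\alpha)-V'(\alpha)\|\le d$ on $\mathbb A_K$. We may assume $d\le1$.

*Step 5: normalization.* Let $\mathcal L(\alpha)(X)=\mathrm{Tr}_{\mathcal K}(V'XV'^\dagger)$ and $B(\alpha)=V'^\dagger V'$. On $\mathbb A_K$, both $\|\mathcal L-\mathcal M\|_\diamond$ and $\|B-I\|$ are at most $2d+d^2\le3d$.

Averaging $e^{-i\alpha}(B(\alpha)-I)$ over $\mathbb A_K$ gives $\|V_0^\dagger V_1\|\le3d$. Thus $B(\alpha)\le(1+6d)I$ for every real $\alpha$. For any fixed state $\sigma$,

$$\mathcal S(\alpha)(X)=\frac{\mathcal L(\alpha)(X)}{1+6d}+\mathrm{Tr}\Big[\Big(I-\frac{B(\alpha)}{1+6d}\Big)X\Big]\sigma$$

is therefore a channel of degree one on the whole circle. It is one-query by Lemma 7. On $\mathbb A_K$ we have $\|\mathcal S-\mathcal M\|_\diamond\le3d+6d+9d=2\beta$. ∎

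## C Reduction to Pauli Noise

### C.1 Twirling by Angles

Put $|\alpha\rangle=\bigotimes_j(e^{-i\alpha_j/2}|0\rangle+e^{i\alpha_j/2}|1\rangle)$. Call $\nu(x|\alpha)$ a *positive quadratic response* if $\nu(x|\alpha)=\langle\alpha|M_x|\alpha\rangle$ with $M_x\ge0$. Any sum of expressions $\|\sum_{u\in\{0,1\}^m}e^{iu\cdot\alpha}v_{x,u}\|^2$ has this form.

The next lemma is a version of the familiar Pauli twirl [2, 5, 6] that needs no physical Pauli gates.

**Lemma 9.** *For every positive quadratic response there are numbers $p(e,s)\ge0$ such that, for all $x$ and $\theta$,*

$$\mathbb E_{z,b}\,\nu(x\oplus h\,|\,\alpha)=\sum_{e,s}p(e,s)\mu_\theta^{e,s}(x).$$

*Proof.* The matrix $C(\theta)$ is linear in the vector $|\theta\rangle$. So there are nonzero vectors $\Omega_e$ on $n+m$ qubits with $\langle\Omega_e|x,\theta\rangle=\langle x|C(\theta)|e\rangle$. Put $\Omega_{e,s}=(I\otimes X^s)\Omega_e$. Since $X$ reverses an angle, $|\langle\Omega_{e,s}|x,\theta\rangle|^2=\mu_\theta^{e,s}(x)$.

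For a frame $(z,b)$, let $g=X^hZ^{h'}\otimes Z^bX^a$. Up to a phase depending only on the frame, $g|x,\theta\rangle=(-1)^{h'\cdot x}|x\oplus h,\alpha\rangle$. The vectors $|x,\theta\rangle$ span the whole space. Hence (3), together with the commutation of $X^s$ past $Z^b$, gives

$$\langle\Omega_{e,s}|\,g=\omega_{z,b}\,(-1)^{z\cdot e+b\cdot s}\langle\Omega_{e,s}|,$$

where the phase $\omega_{z,b}$ does not depend on $(e,s)$.

These $2^{n+m}$ vectors are joint eigenvectors of the unitaries $g$, with distinct eigenvalue patterns. They therefore form an orthogonal basis. Let $M=\sum_x|x\rangle\langle x|\otimes M_x\ge0$. Averaging $g^\dagger Mg$ over $(z,b)$ removes its off-diagonal entries in this basis, so

$$\mathbb E\,g^\dagger Mg=\sum_{e,s}p(e,s)|\Omega_{e,s}\rangle\langle\Omega_{e,s}|,\qquad p\ge0.$$

Take the expectation in $|x,\theta\rangle$. ∎

### C.2 Sequential Noise

*Proof of Theorem 2, first setting.* Given $\alpha$, the shares of different rotations are independent. The averaged evolution is thus $\mathcal M^{(m)}(\alpha_m)\circ\cdots\circ\mathcal M^{(1)}(\alpha_1)$. Replace each factor by the family from Theorem 1. This changes the output by at most $m\beta$ in total variation, for every $\alpha$.

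Each new factor has a Stinespring isometry that is affine in $e^{i\alpha_j}$. The new output is therefore a normalized positive quadratic response. Apply Lemma 9. Summing over $x$ shows that $p$ has total mass one. ∎

### C.3 Local Noise

*Proof of Theorem 2, second setting.* Write $k=2r-1$. Let $\Pi_i$ project functions of $\varphi_i$ onto the frequencies $\{0,1\}$, and put $\Delta_S=\prod_{i\in S}(1-\Pi_i)$. In the supremum norm, $\|1-\Pi_i\|\le3$. Also $\Delta_S\Psi_A=0$ unless $A\supseteq S$. Hence

$$\|\Delta_S\Psi\|_\infty\le(3\eta)^{|S|}.$$

Let $I_j$ be the set of pulses of rotation $j$. Let $B_j$ project onto frequency vectors for which at least $r$ of the entries in $I_j$ lie outside $\{0,1\}$. By inclusion–exclusion,

$$B_j=\sum_{S\subseteq I_j,\ |S|\ge r}(-1)^{|S|-r}\binom{|S|-1}{r-1}\Delta_S .$$

The absolute values of the coefficients, weighted by $(3\eta)^{|S|}$, sum to at most

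$$\sum_{t\ge r}\binom kt\binom tr(3\eta)^t=\binom kr(3\eta)^r(1+3\eta)^{k-r}\le(15\eta)^r=:\kappa.$$

The sets $I_j$ are disjoint, so $\|\prod_{j\in J}B_j\Psi\|_\infty\le\kappa^{|J|}$. Therefore $\Psi'=\prod_j(1-B_j)\Psi$ satisfies

$$\|\Psi-\Psi'\|_\infty\le d:=(1+\kappa)^m-1.$$

Let $\nu(x|\alpha)$ be the squared norm of the outcome-$x$ component of $\Psi'$, averaged over shares with sums $\alpha$. We show that $\nu$ is a positive quadratic response.

The function $\Psi'$ is a finite sum of terms, each affine in $e^{i\varphi_i}$ for at least $r$ shares of every rotation. Given $\alpha$, the remaining shares of such a term are independent and uniform. So the Fourier series of $\Psi'$ converges in mean square for every fixed $\alpha$.

Consider the frequency vectors $l\in\mathbb Z^k$ (or $\mathbb Z_K^k$) of rotation $j$. Group them into classes modulo $(1,\dots,1)$. Given $\alpha_j$, characters from different classes are orthogonal, and adding $(1,\dots,1)$ multiplies a character by $e^{i\alpha_j}$.

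Every vector occurring in $\Psi'$ has a majority of its entries in $\{0,1\}$. Two such vectors have a common position where both entries lie in $\{0,1\}$. If they are in the same class, they therefore differ by $0$ or $\pm(1,\dots,1)$. Each class thus contains at most two such vectors, and they are consecutive. On $\mathbb A_K$ this uses $K\ge4$.

Parseval's identity now writes $\nu(x|\alpha)$ as a sum, over tuples of classes, of expressions $\|\sum_{u\in\{0,1\}^m}e^{iu\cdot\alpha}v_u\|^2$, as required.

For every $\alpha$, the $\ell_1$ distance between $\nu$ and the true output is at most $2d+d^2=(1+\kappa)^{2m}-1\le\delta$. We may assume $\delta<1$. Lemma 9 gives weights of total mass within $\delta$ of one. Normalizing them leaves $\ell_1$ error at most $2\delta$, which is (2). ∎

## D Optimality of Angle Sharing

*Proof of Theorem 3(a).* If such channels exist, taking the $l$-th Fourier coefficient gives $\|\widehat{\mathcal G}(l)\|_\diamond\ge1$.

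Conversely, let $\rho(\mathcal G)=1$. The supremum is attained at some $l$, by the Riemann–Lebesgue lemma or by finiteness of $\mathbb A_K$. There are then unit vectors $\psi,\psi'$ and a unitary $W$ such that

$$c(\varphi)=\mathrm{Tr}\big[W\,(\mathcal G(\varphi)\otimes\mathrm{id})(|\psi\rangle\langle\psi'|)\big]$$

has $l$-th Fourier coefficient $1$. Since $|c|\le1$, we have $c(\varphi)=e^{il\varphi}$ almost everywhere.

Let $\mathcal C$ map $|0\rangle\mapsto|0\rangle|\psi'\rangle$ and $|1\rangle\mapsto|1\rangle|\psi\rangle$. Let $\mathcal D$ apply $W$ controlled on the qubit, and discard the rest. The composite fixes the diagonal entries and multiplies $|1\rangle\langle0|$ by $c(\varphi)$. ∎

*Proof of Theorem 3(b).* For each $j$, the device prepares the data qubit and a spectator in $(|00\rangle+|11\rangle)/\sqrt2$, together with a lowered flag. With probability $\rho$, a pulse applies $R_Z(\varphi)$ to both qubits. Otherwise it rotates only the data qubit and raises the flag. The second branch is one-query, so the overtone strength is at most $\rho$.

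The device reports $x_j=1$ exactly when the flag is still lowered and the pair is found in $(|00\rangle-|11\rangle)/\sqrt2$. Given the shares, these events are independent and have probabilities $\rho^k\sin^2(\pm\theta_j+\xi_j)$. For this circuit the frame correction $h$ is zero.

Let $m'=\min\{m,\lfloor\rho^{-k}\rfloor\}$ and $v=m'\rho^k$, so that $\frac12\min\{1,m\rho^k\}\le v\le1$. Consider the event that one of the first $m'$ bits equals $1$.

- At $\theta=0$, its probability is at most $v/8$.
- At $\theta=(\pi/2,\dots,\pi/2)$, its probability is at least $1-(1-\rho^k)^{m'}-v/8\ge3v/8$.

For this circuit $\mu_\theta^{e,s}$ does not depend on $\theta$. Hence (2) implies $2\delta\ge v/4$. ∎

## E Mean Squared Error and Worst-Case Error

*Proof of Corollary 4.* Let $\mathbf x'(\theta)$ be the vector of means in the Pauli models of (2). Each entry differs from that of $\mathbf x$ by at most $\delta$. The two squared residuals therefore differ pointwise by at most $2\gamma(1+\gamma)\delta$.

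The function $(\mathbf c\cdot\mathbf x'-y)^2$ has degree at most two in each angle. Its average over Clifford angles thus equals its uniform average, as in Ref. [4]. ∎

We now specify the pads of a test. On each qubit, the input angles $(R_X,R_Z)$ are $(0,0)$ if $A$ has entry $I$ or $Z$, $(\pi/2,0)$ for $Y$, and $(\pi/2,\pi/2)$ for $X$. For a non-identity entry, these map $Z$ to that entry up to sign.

Let $B=CAC^\dagger$. The output angles $(R_Z,R_X)$ are $(0,0)$, $(0,\pi/2)$ and $(\pi/2,\pi/2)$ in the same three cases for $B$. The ideal parity of the outputs on the support of $B$ is then deterministic and efficiently computable.

**Lemma 10.** *The faults of the padded circuit, under bitwise addition, have a subgroup $H$ with two properties. Every fault outside $H$ fails a random test with probability at least $1/8$. For every $\theta$, the output distribution of a target run depends only on the coset of the fault modulo $H$.*

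*Proof.* Identify Pauli strings with vectors in $\mathbb F_2^{2n}$, with symplectic form $\langle\cdot,\cdot\rangle$. For the $m$ original rotations, let $r_j=1$ if the test angle is an odd multiple of $\pi/2$. The $r_j$ are independent fair bits.

Let $A_j$ be the image of $A$ just before rotation $j$, and let $A_{m+1}=B$. Then $A_{j+1}$ is the image of $A_j+r_j\langle P_j,A_j\rangle P_j$ under $F_j$. For fixed $r_j$, this is an invertible linear map.

Reversing angle $j$ changes the sign of the propagated Pauli exactly when $r_j\langle P_j,A_j\rangle=1$. Under a fixed fault, the failure bit is therefore

$$D(A,r)=d_{\rm in}(A)+\sum_{j=1}^ms_jr_j\langle P_j,A_j\rangle+d_{\rm out}(B)\pmod 2.$$

Here $d_{\rm in}$ and $d_{\rm out}$ record the effects of the input flips and the pad faults. Each is a sum of functions of one qubit's two bits, so each has degree at most two. The function $D$ depends linearly on the fault. Let $H$ be the subgroup on which $D$ vanishes identically.

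*Detection.* Define polynomials of degree at most two by $g_1(A_1)=d_{\rm in}(A)$ and

$$g_{j+1}(A_{j+1})=g_j(A_j)+s_jr_j\langle P_j,A_j\rangle.$$

For either value of $r_j$, the map $g_j\mapsto g_{j+1}$ is a bijection on such polynomials.

Suppose some $g_j$ depends on $r$. The first one that does has two equally likely values. Later steps apply independently chosen bijections, so $g_{m+1}$ takes any given value with probability at most $1/2$. Otherwise $g_{m+1}$ is deterministic.

In both cases, for a fault outside $H$, the polynomial $g_{m+1}+d_{\rm out}$ is nonzero with probability at least $1/2$. A nonzero Boolean polynomial of degree at most two equals $1$ on at least a quarter of its inputs. Since $B$ is uniform given $r$, we obtain $\Pr[D=1]\ge1/8$.

*Target runs.* The pad angles are zero, so pad faults have no effect. The output distribution is determined by the values

$$\langle Z^v\rangle=2^{-n}\sum_u(-1)^{u\cdot e}\,\mathrm{Tr}\big(Z^vCZ^uC^\dagger\big),$$

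where $C$ has the sign-flipped angles. Expand each rotation acting on an anticommuting Pauli into its cosine and sine branches. Consider a path from $Z^u$ to $\pm Z^v$, and let $r$ mark its sine branches.

The fault multiplies this path's contribution by $(-1)^{u\cdot e+\sum_js_jr_j}$. The same path is the trajectory of the test $(Z^u,r)$, whose pads are all zero. So the factor equals $(-1)^{D(Z^u,r)}$, which depends only on the coset. ∎

*Proof of Theorem 5.* All angles are chosen in advance. At a cost $\delta$ in probability, (2) lets us replace the device by a noiseless one with a random fault for the whole experiment. This fault is independent of the coins and of the test choices.

Condition on the fault. The runs are now independent. Let $\lambda$ be the fraction of runs whose part of the fault lies outside $H$. By Lemma 10,

$$|\mathbb E\hat y-y(\theta)|\le\lambda,\qquad\mathbb E\hat q\ge\lambda/8.$$

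Both estimators are sums of $T$ independent variables in $[0,2/T]$. By Hoeffding's inequality, $|\hat y-\mathbb E\hat y|\le t$ and $\hat q\ge\mathbb E\hat q-t$, except with probability $3e^{-Tt^2/2}$. On that event, $|\hat y-y(\theta)|\le t+8(\hat q+t)$. ∎

*Proof of Corollary 6.* By (2) and Lemma 10, $p(H)\ge1-8(q+\delta)>1/2$. The image of $p$ in the quotient by $H$ therefore has a convolution inverse $c$, given by a Neumann series, with $\|c\|_1\le1/(2p(H)-1)\le\gamma$.

For each coset choose a representative $(e',s')$. Implement it by reversing the angles marked by $s'$ and setting the input $R_X$ pads to $\pi e'$. Under a fault $(e,s)$, this neighbor has the output of the target run under the fault $(e\oplus e',s\oplus s')$.

By Lemma 10, the combination with coefficients $c$ reproduces the ideal output exactly in the Pauli model. Each actual mean differs from its model value by at most $\delta$, so the bias is at most $\gamma\delta$. ∎

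## References

[1] K. Temme, S. Bravyi and J. M. Gambetta, Error mitigation for short-depth quantum circuits, Phys. Rev. Lett. 119, 180509 (2017).

[2] A. Strikis, D. Qin, Y. Chen, S. C. Benjamin and Y. Li, Learning-based quantum error mitigation, arXiv:2005.07601.

[3] P. Czarnik, A. Arrasmith, P. J. Coles and L. Cincio, Error mitigation with Clifford quantum-circuit data, Quantum 5, 592 (2021).

[4] Z. Chen, B. Cheng, M. Gao, X. Lin, R. Zhang, Z. Wei and Z. Ji, Scalable quantum error mitigation with neighbor-informed learning, arXiv:2512.12578.

[5] J. J. Wallman and J. Emerson, Noise tailoring for scalable quantum computation via randomized compiling, Phys. Rev. A 94, 052325 (2016).

[6] S. Ferracin, T. Kapourniotis and A. Datta, Accrediting outputs of noisy intermediate-scale quantum computing devices, arXiv:1811.09709.

[7] S. Merkel et al., When Clifford benchmarks are sufficient; estimating application performance with scalable proxy circuits, arXiv:2503.05943.

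[8] S. Ferracin, S. T. Merkel, D. McKay and A. Datta, Experimental accreditation of outputs of noisy quantum computers, arXiv:2103.06603.

[9] A. Jackson, T. Kapourniotis and A. Datta, Quantum accreditation with non-Clifford two-qubit gates, arXiv:2605.19205.

[10] S. Chari, C. S. Jutla, J. R. Rao and P. Rohatgi, Towards sound approaches to counteract power-analysis attacks, CRYPTO 1999.

[11] S. Dziembowski, S. Faust and M. Skórski, Optimal amplification of noisy leakages, TCC 2016-A.

[12] V. Dunjko, E. Kashefi and A. Leverrier, Blind quantum computing with weak coherent pulses, Phys. Rev. Lett. 108, 200502 (2012).

[13] T. Kapourniotis, D. Leichtle, L. Music and H. Ollivier, Plugging leaks in fault-tolerant quantum computation and verification, arXiv:2510.03227.

[14] J. J. Wallman, Randomized benchmarking with gate-dependent noise, Quantum 2, 47 (2018); S. T. Merkel, E. J. Pritchett and B. H. Fong, Randomized benchmarking as convolution: Fourier analysis of gate dependent errors, Quantum 5, 581 (2021).

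[15] P. Aliferis, D. Gottesman and J. Preskill, Quantum accuracy threshold for concatenated distance-3 codes, Quantum Inf. Comput. 6, 97 (2006); D. Aharonov, A. Kitaev and J. Preskill, Fault-tolerant quantum computation with long-range correlated noise, Phys. Rev. Lett. 96, 050504 (2006).

[16] S. T. Flammia and Y.-K. Liu, Direct fidelity estimation from few Pauli measurements, Phys. Rev. Lett. 106, 230501 (2011).

[17] D. Leichtle, L. Music, E. Kashefi and H. Ollivier, Verifying BQP computations on noisy devices with minimal overhead, arXiv:2109.04042.

[18] E. Kashefi, D. Leichtle, L. Music and H. Ollivier, Verification of quantum computations without trusted preparations or measurements, arXiv:2403.10464.

[19] M. Rosenblum, Vectorial Toeplitz operators and the Fejér–Riesz theorem, J. Math. Anal. Appl. 23, 139 (1968).

[20] V. Paulsen, *Completely Bounded Maps and Operator Algebras*, Cambridge University Press (2002), Chapter 8.

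[21] J. Watrous, *The Theory of Quantum Information*, Cambridge University Press (2018), Chapter 3.
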